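# Exact minimax exponents for diffusing fields observed at stations with different missing data patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a field on a smooth planar domain that solves a known diffusion-reaction equation up to an error $\delta$. A fixed number of stations record noisy spatial averages on a grid of $m$ instants, each station on its own finite union of time intervals. We assume that the eigenvalues of the operator are polynomially separated and that the footprints of the stations are generic. Both conditions hold almost surely after arbitrarily small random perturbations. We prove that, for initial states in an $L^2$ ball, the minimax mean square error for the whole field at time $t>0$ is $(\delta^2+1/m)^{\gamma(t)+o(1)}$. Regression with partial differential equation regularization, with an added ridge penalty on the initial state, attains this rate. The exponent $\gamma(t)\in(0,1)$ solves an extremal problem for subharmonic functions of complex time, and depends on the medium through a single mixing time. When this time is short, $\log(1-\gamma(t))$ is determined to first order by the total time observed before $t$, however the gaps are arranged.

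**Key words:** partially observed functional data; partial differential equation regularization; minimax rates; Weyl's law; potential theory

## 1 Introduction

This work concerns spatially dependent curves recorded by a monitoring network, when each curve has long gaps of its own. Smoothness alone cannot lead to consistent reconstruction from a fixed network, since many smooth fields are invisible to all the stations. A time-dependent Partial Differential Equation (PDE) changes the situation, because it converts temporal resolution into spatial resolution. We ask how much can be recovered in this way, and how the answer depends on the missing data pattern.

Arnone, Sangalli and Vicini (2022) develop Spatio-Temporal regression with PDE regularization (ST-PDE) for incomplete data, including the parabolic penalty of Arnone et al. (2019). Their simulations compare gaps that differ across locations with gaps that are shared. Their asymptotic theory concerns separate space and time penalties, keeps the basis fixed, and requires data in the support of every basis function. Rates in functional norms are obtained for spatial data by Arnone, Kneip, Nobile and Sangalli (2022). Doumèche (2026) finds minimax rates under approximate elliptic and hyperbolic equations, for designs that fill the domain.

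Fixed stations have mostly been studied in one space dimension; see Fattorini and Russell (1971), Dolecki (1973), DeVore and Zuazua (2014) and Aldroubi et al. (2021). On an interval the eigenvalues satisfy $\sum 1/\lambda_j<\infty$, and the modes can be separated by biorthogonal functions. In the plane this series diverges. If the eigenvalues were in arithmetic progression, each record would be a power series in an exponential of time, a fact exploited in control theory by Koenig (2017). Reconstruction from one station would then be analytic continuation, whose accuracy is governed by harmonic measure (see, e.g., Trefethen, 2020). This picture does not describe several stations that see the same modes at different times. We know of no earlier result giving the rate in that case.

Here we determine the exact minimax exponent for every pattern made of finitely many intervals, for self-adjoint operators with polynomially separated eigenvalues and generic footprints. In the resulting formula each station occupies a zone in the complex time plane. The zones are coupled by one constraint: at every instant, their heights add up to at most the mixing time of the domain.

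The proof distributes the modes among the stations through a convex problem. A capacity inequality of Gurvits (2008) shows that generic stations perform as well as the best distribution. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) turns the convex problem into a constrained equilibrium problem, similar in spirit to that of Rakhmanov (1996). The estimates of Hörmander (1965) then identify its solution. The passage from stability to risk follows the approach of Donoho (1994).

Section 2 describes the model and defines the exponent. Section 3 introduces the finite dimensional problem, Section 4 states the results, and Section 5 discusses their limits. All proofs are in the supplementary material that follows the references.

## 2 Mathematical framework

### 2.1 Missing data setting

Let $\Omega\subset\mathbb R^2$ be a bounded connected domain with smooth boundary, and let
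$$Lf=-\operatorname{div}(K\nabla f)+cf,$$
with homogeneous Neumann (no-flux) conditions. The tensor $K$ is smooth, symmetric and positive definite on $\bar\Omega$, and $c\ge0$ is bounded. Let $0\le\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $L$, with real orthonormal eigenfunctions $\phi_j$. Weyl's law (see Safarov and Vassiliev, 1997, for a sharper remainder) gives
$$\lambda_j=\frac{\pi j}{H}+O(j^{3/4}),\qquad H=\frac14\int_\Omega(\det K)^{-1/2}. \tag{2.1}$$
We call $H$ the mixing time. For $L=-\Delta$ it equals $|\Omega|/4$.

There are $k$ stations. Station $a$ has a known footprint $w_a\in L^2(\Omega)$. It is active on a set $E_a\subset(0,T]$, which is a nonempty finite union of nondegenerate closed intervals. We put $t_{\min}=\min\bigcup_aE_a$. The data are
$$z_{ai}=\langle f(iT/m),w_a\rangle+\varepsilon_{ai},\qquad (a,i)\in O=\{(a,i):iT/m\in E_a\},$$
with independent $\mathcal N(0,\sigma^2)$ errors and fixed $\sigma>0$.

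### 2.2 The estimation problem

We consider the fields
$$f(t)=e^{-tL}f_0+\int_0^te^{-(t-\tau)L}f_1(\tau)\,d\tau,$$
so that $f_1=\partial_tf+Lf$. The class $\mathcal F_\delta$ is defined by $\|f_0\|_{L^2(\Omega)}\le1$ and $\|f_1\|_{L^2(\Omega\times(0,T))}\le\delta$. The minimax risk is
$$\mathcal R_{m,\delta}(t)=\inf_{\tilde f}\sup_{f\in\mathcal F_\delta}\mathbb E\|\tilde f(t)-f(t)\|^2_{L^2(\Omega)}.$$
Set $\alpha^2=\delta^2+1/m$. We denote by $\hat f$ the minimizer of
$$\frac1m\sum_{(a,i)\in O}\big(z_{ai}-\langle f(iT/m),w_a\rangle\big)^2+\int_0^T\!\!\int_\Omega(\partial_tf+Lf)^2+\alpha^2\int_\Omega f(0)^2. \tag{2.2}$$
This is the parabolic ST-PDE estimator with a ridge penalty on the initial state.

### 2.3 The exponent

Write $z=t+is$ and $\mathbb H=\{t>0\}$. A *profile of height $H$* consists of a convex function $M:(0,\infty)\to(-\infty,0]$ and subharmonic functions $u_1,\dots,u_k$ on $\mathbb H$ such that:

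- **(P1)** $u_a(t+is)\le M(t)$;
- **(P2)** $u_a\le-1$ on $E_a$;
- **(P3)** $\sum_ah_a(t)\le H$ for every $t>0$, where $h_a(t)=\sup\{|s|:u_a(t+is)<M(t)\}$ and $\sup\emptyset=0$.

We define
$$\gamma_H(t)=-\sup M(t), \tag{2.3}$$
with the supremum over all profiles of height $H$. On a logarithmic scale, $M$ represents the size of a field that the network fails to detect, and $u_a$ the size of its record at station $a$. The zone of that station is $\{u_a<M\}$.

## 3 Reduction to a finite dimensional problem

For $f_0\in L^2(\Omega)$ let $y_a(t)=\langle e^{-tL}f_0,w_a\rangle$. For integers $N\ge2$, define the modulus of stability
$$\mu_N(t)=\sup\big\{\|e^{-tL}f_0\|:\ \|f_0\|\le1,\ \|y_a\|_{L^2(E_a)}\le e^{-N}\text{ for all }a\big\}.$$
We shall compare it with a problem that does not involve the footprints.

Let $\Lambda=2/t_{\min}$ and $\mathcal J_N=\{j:\lambda_j\le\Lambda N\}$. For $\lambda\in\mathbb C$ put $e_\lambda(t)=e^{N-\lambda t}$. Given weights $\theta_j\ge0$, define on $L^2(E_a)$
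$$S_a=I+\sum_{j\in\mathcal J_N}\theta_j\,e_{\lambda_j}\otimes e_{\lambda_j},\qquad P_a(\theta)=\det S_a,\qquad \Phi_a(\lambda)=\langle S_a^{-1}e_\lambda,e_\lambda\rangle .$$
The *optimal weights* minimize
$$\sum_a\log P_a(\theta)-(1-1/N)\sum_j\log\theta_j,\qquad 0<\theta_j\le1. \tag{3.1}$$
This problem is convex in $\log\theta$, and has a solution because $P_a\ge1$. The derivative of $\log P_a$ with respect to $\log\theta_j$ is $p_{aj}=\theta_j\Phi_a(\lambda_j)$, which can be read as the share of mode $j$ assigned to station $a$. The optimality conditions are
$$\theta_j=\min\Big\{1,\ \frac{1-1/N}{\sum_a\Phi_a(\lambda_j)}\Big\}. \tag{3.2}$$

## 4 Asymptotic properties

A fixed network can miss a mode entirely, if an eigenvalue has high multiplicity or an eigenfunction is orthogonal to all footprints. We exclude such coincidences by two assumptions.

**Assumption 1.** There is $C$ such that $\lambda_{j+1}-\lambda_j\ge C^{-1}j^{-C}$ for all $j$.

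**Assumption 2.** The footprints are $w_a=w_a^0+\chi_a\Xi_a$. Here $w^0_a\in L^2(\Omega)$ is arbitrary, $\chi_a\in C_c^\infty(\Omega)$ is not identically zero, and the $\Xi_a$ are independent centered Gaussian fields on $\mathbb R^2$ with spectral density $(1+|\omega|^2)^{-r}$, $r>1$.

Thus $w_a^0$ may be a pixel average, and its perturbation may be arbitrarily small and confined to the pixel. The footprints are drawn once. "Almost surely" refers to this draw, while expectations refer to the measurement errors. Assumption 1 is generic in a similar sense.

**Proposition 1.** *Let $\psi_q$ be the Neumann eigenfunctions of $-\Delta$ on $\Omega$, scaled to have supremum norm one. Let $\xi_q$ be independent and uniform on $[-1,1]$. For every bounded $c_0\ge0$ and every $\eta>0$, Assumption 1 holds with probability one for $c=c_0+\eta\sum_{q\ge1}q^{-2}(1+\xi_q\psi_q)$.*

Our main result follows. The operator, the stations and the sets $E_a$ are fixed.

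**Theorem 1.** *Under Assumptions 1 and 2, almost surely, for every $t\in(0,T]$,*
$$\mathcal R_{m,\delta}(t)=(\delta^2+1/m)^{\gamma_H(t)+o(1)}\qquad\text{as }\delta^2+1/m\to0 .$$
*The maximum risk of $\hat f(t)$ over $\mathcal F_\delta$ satisfies the same formula.*

Theorem 1 rests on a sharp stability estimate, which also gives a way to approximate the exponent.

**Theorem 2.** *Under Assumption 1, the optimal weights satisfy, for every $t>0$,*
$$\lim_{N\to\infty}\frac1N\log\max_{j\in\mathcal J_N}\theta_j^{1/2}e^{-\lambda_jt}=-\gamma_H(t). \tag{4.1}$$
*If Assumption 2 also holds, then almost surely, for every $t>0$,*
$$\mu_N(t)=e^{-N\gamma_H(t)+o(N)}. \tag{4.2}$$

The last theorem describes the effect of the pattern. Let $\mathcal T(t)=\sum_a|E_a\cap[0,t]|$ be the total time observed before $t$.

**Theorem 3.** *For every $t>0$ we have $0<\gamma_H(t)<1$. Moreover:*

*(a) If all the $E_a$ equal $E$, then $\gamma_H(t)=\omega(t+ih)$ with $h=H/k$. Here $\omega$ is the harmonic measure of $E+2ih\mathbb Z$ in $\mathbb H\setminus(E+2ih\mathbb Z)$.*

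*(b) If the sets $E_a$ have $p$ endpoints in total, then $1-\gamma_H(t)\le2^p\exp\{-\pi\mathcal T(t)/(2H)\}$.*

*(c) For every fixed pattern, $H\log(1-\gamma_H(t))\to-\pi\mathcal T(t)/2$ as $H\to0$.*

Hence, with exact physics, one generic station active on one interval recovers the whole field at a polynomial rate, while no finite generic network attains the parametric rate. Part (c) shows that neither the union nor the intersection of the $E_a$ determines the exponent. To first order in that limit, a blackout of the whole network costs as much as the same amount of missing time staggered across the stations.

## 5 Discussion and future research directions

Under our assumptions, the shape of the domain, the position of the stations and the reaction coefficient affect the risk only through factors $\alpha^{o(1)}$, once $H$ is given. These factors may matter at practical sample sizes, and we have not quantified them.

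The results concern generic footprints. We have not proved them for point evaluations or for unperturbed pixel averages, where the main missing ingredient is the lower bound in Lemma 5. Transport terms, networks that grow with $m$, finite element discretization, and tuning of (2.2) without knowledge of $\delta$ are also not covered.

---

# Supplementary material: proofs

Constants $C$ and $c_1>0$ may change from line to line and do not depend on $N$. We write $v_{aj}=\langle\phi_j,w_a\rangle$, so that $|v_{aj}|\le\|w_a\|$. Note that $|\mathcal J_N|\le CN$. Standard facts on subharmonic functions can be found in Ransford (1995).

## S1 Preliminary lemmas

**Lemma 1.** *Let $y$ be holomorphic with $|y|\le1$ on $\mathbb H$ and $\|y\|_{L^2(E_a)}\le e^{-N}$. Then $|y^{(r)}|\le(CN^2)^{r+1}e^{-N}$ on $E_a$, for $0\le r\le N$.*

*Proof.* Split $E_a$ into fixed intervals of length at most $t_{\min}/4$. The Taylor polynomial of degree $N$ at the midpoint of such an interval approximates $y$ within $4^{-N}$ on the disc of radius $t_{\min}/4$. Apply the Nikolskii and Markov inequalities to the polynomial, and Cauchy's estimates to the remainder. □

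Let $\omega_a$ be the harmonic measure of $E_a$ in $\mathbb H\setminus E_a$. It extends continuously to $\mathbb H$, with value one on $E_a$. By the maximum principle, (P1) and (P2) imply
$$u_a\le-\omega_a. \tag{S.1}$$

**Lemma 2.** *Take a profile of height $H$ and $\eta\in(0,1)$. For $\kappa<1$ close to one, $M(t/\kappa)/(1-\eta)$ and $u_a(z/\kappa)/(1-\eta)$ form a profile of height $\kappa H$, and (P2) holds on a complex neighbourhood of $E_a$. In particular, $\gamma_{H'}(t)\to\gamma_H(t)$ as $H'\uparrow H$.*

*Proof.* The first claim follows from (S.1) and the continuity of $\omega_a$. The second follows because $M$ is continuous and $\gamma_{H'}\ge\gamma_H$ for $H'<H$. □

**Lemma 3.** *Under Assumption 2, the covariance matrix of $(v_{aj})_{j\in\mathcal J_N}$ is at least $e^{-C\sqrt N}I$.*

*Proof.* Let $\phi$ be a unit vector in the span of these eigenfunctions. We use Theorem 1 of Burq and Moyano (2023). It concerns Neumann operators $-\varkappa^{-1}\operatorname{div}(\varkappa K\nabla)$ with Lipschitz coefficients and $\varkappa>0$. It bounds the $L^2$ norm of a combination of eigenfunctions with eigenvalues at most $\lambda$ by $Ce^{C\sqrt\lambda}$ times its $L^1$ norm on a fixed set of positive measure.

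Division by the ground state $\phi_1$, which is positive and $C^1$ on $\bar\Omega$, puts $L-\lambda_1$ in this form with $\varkappa=\phi_1^2$. Hence $\|\chi_a\phi\|_{L^2}\ge e^{-C\sqrt N}$. Also $\|\chi_a\phi\|_{H^1}\le C\sqrt N$, so interpolation gives $\|\chi_a\phi\|_{H^{-r}}\ge e^{-C\sqrt N}$. The variance of $\langle\phi,w_a\rangle$ is a constant multiple of $\|\chi_a\phi\|_{H^{-r}}^2$. □

## S2 The limit of the optimal weights

This section uses only (2.1) and Assumption 1. It therefore applies to any nonnegative sequence $(\lambda_j)$ with these two properties.

Put $U_a^N(\lambda)=(2N)^{-1}\log\Phi_a(N\lambda)$. Since $I\preceq S_a\preceq e^{CN}I$, these functions are locally bounded, uniformly in $N$, and for real $\xi$
$$U_a^N(\xi)\le1-\min(\xi t_{\min},\xi T)+C/N. \tag{S.2}$$
For $\varphi\in L^2(E_a)$ set
$$F(\lambda)=\int_{E_a}e_\lambda\varphi\,dt,\qquad \|F\|^2=\|\varphi\|^2+\sum_j\theta_j|F(\lambda_j)|^2 .$$
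The Cauchy–Schwarz inequality gives
$$\Phi_a(\lambda)=\max\{|F(\lambda)|^2:\|F\|\le1\}. \tag{S.3}$$

**Lemma 4.** *Every sequence $N\to\infty$ has a subsequence along which the following holds. There are continuous functions $U_a$ on $\mathbb R$ and densities $\rho_a\ge0$, with $\sum_a\rho_a\le(H/\pi)1_{[0,\Lambda]}$, such that, writing $U=\max_aU_a$:*

*(a) $U_a^N\to U_a$ locally uniformly on $\mathbb R$, and $U_a(\xi)-\int\log|\xi-x|\rho_a(x)dx$ is convex;*

*(b) for real $\xi$ and $\zeta\ne0$,*
$$\limsup U_a^N(\xi+i\zeta)\le U_a(\xi)+\tfrac12\int\log\Big(1+\frac{\zeta^2}{(x-\xi)^2}\Big)\rho_a(x)dx;$$

*(c) for real $\xi$ and $r>0$,*
$$\liminf\frac1{2\pi}\int_0^{2\pi}U_a^N(\xi+re^{i\vartheta})d\vartheta\ge U_a(\xi)+\int\log^+\frac r{|x-\xi|}\,\rho_a(x)dx;$$

*(d) almost everywhere, $\rho_a=0$ on $\{U_a<U\}$, and $\sum_a\rho_a=H/\pi$ on $\{\xi>0:U(\xi)>0\}$.*

*Proof.* Fix $a$. Let $\Gamma_a(J)$ be the Gram determinant of $(e_{\lambda_j})_{j\in J}$ in $L^2(E_a)$, and let $\Gamma_a(J,\lambda)$ be the one with $e_\lambda$ adjoined. With $\theta^J=\prod_{j\in J}\theta_j$, expansion in principal minors gives
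$$P_a=\sum_J\theta^J\Gamma_a(J),\qquad P_a\Phi_a(\lambda)=\sum_J\theta^J\Gamma_a(J,\lambda).$$
By Andréief's identity, a Gram determinant of exponentials with frequencies $x_i$ is a positive multiple of the integral of $|\det(e^{-x_it_l})|^2$ over $t_l\in E_a$. The Harish-Chandra–Itzykson–Zuber formula states that
$$\det(e^{-x_it_l})=\mathrm{const}\prod_{i<l}(x_i-x_l)(t_i-t_l)\int\exp\Big(-\sum_{i,l}x_it_l|W_{il}|^2\Big)dW,$$
where $dW$ is Haar measure on the unitary group. If all the other frequencies are real, the last integral is the Laplace transform of a positive measure in the remaining frequency. Therefore
$$\log\Gamma_a(J,\lambda)=2\sum_{j\in J}\log|\lambda-\lambda_j|+\psi_J(\lambda),$$
where $\psi_J$ has three properties: it satisfies the sub-mean inequality, it is convex on $\mathbb R$, and $\psi_J(\lambda)\le\psi_J(\operatorname{Re}\lambda)$.

For $\lambda'$ different from all the $\lambda_j$, give $J$ probability proportional to $\theta^J\Gamma_a(J,\lambda')$. Jensen's inequality yields
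$$\log\Phi_a(\lambda)\ge2\sum_j\Pr\nolimits_{\lambda'}(j\in J)\log|\lambda-\lambda_j|+\psi_{\lambda'}(\lambda),$$
with equality at $\lambda=\lambda'$. Here $\psi_{\lambda'}$ is an average of the $\psi_J$ plus a constant. Logarithmic differentiation of $P_a\Phi_a$ gives
$$\Pr\nolimits_{\lambda'}(j\in J)=p_{aj}-\theta_j|\langle S_a^{-1}e_{\lambda'},e_{\lambda_j}\rangle|^2/\Phi_a(\lambda').$$
The subtracted terms add up to at most one, because $S_a-I\preceq S_a$. So $\psi=\sup_{\lambda'}\psi_{\lambda'}$ has the same three properties, and
$$\Big|\log\Phi_a(\lambda)-2\sum_jp_{aj}\log|\lambda-\lambda_j|-\psi(\lambda)\Big|\le2\max_j\big|\log|\lambda-\lambda_j|\big|. \tag{S.4}$$
This holds for arbitrary weights.

For the optimal weights, $\sum_ap_{aj}\le1-1/N$. Along a subsequence, $N^{-1}\sum_jp_{aj}\delta_{\lambda_j/N}$ thus converges weakly to a density $\rho_a$ with the stated bound. Fix a large $C_0$, and call $\xi$ regular if $N\xi$ is at distance at least $N^{-C_0}$ from the $\lambda_j$. By (2.1), the points $\lambda_j/N$ within distance $r<1/2$ of a regular $\xi$ contribute $O(r\log(1/r))+o(1)$ to $N^{-1}\sum_jp_{aj}\log|\xi-\lambda_j/N|$. These potentials therefore converge locally uniformly over regular points.

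By (S.4), the convex functions $(2N)^{-1}\{\psi(N\xi)+2\log N\sum_jp_{aj}\}$ are locally bounded. Along a further subsequence they converge locally uniformly. This proves (a) at regular points.

Now let $|\lambda-\lambda_j|\le N^{-C_0}$, and define $\Phi_a'$ by setting $\theta_j=0$. Since $p_{aj}\le1-1/N$, we have $\Phi_a\le\Phi_a'\le N\Phi_a$. Apply (S.4) to $\Phi_a'$, with $\lambda_j$ omitted. Its convex part has oscillation $O(N)$ on intervals of length of order $N$, so it has a bounded Lipschitz constant there. By Assumption 1, $\log\Phi_a'$ then varies by $O(\log N)$ on $|\lambda-\lambda_j|\le N^{-C_0}$. This completes (a).

Statements (b) and (c) follow from (S.4), using respectively $\psi(\lambda)\le\psi(\operatorname{Re}\lambda)$ and the sub-mean inequality. The mean of the error term over the circle is $O(\log N)$.

Finally, (3.2) gives $p_{aj}\le\Phi_a(\lambda_j)/\sum_b\Phi_b(\lambda_j)$. It also gives $\sum_ap_{aj}=1-1/N$ whenever $\sum_a\Phi_a(\lambda_j)\ge1$. By (S.2), $U(\xi)>0$ forces $\xi<\Lambda/2$. This proves (d). □

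**Proof of (4.1).** Work along a subsequence given by Lemma 4, and put
$$g=-\max(U,0),\qquad M(t)=\max_{0\le\xi\le\Lambda}\{g(\xi)-\xi t\}. \tag{S.5}$$
By (3.2), $\theta_j=e^{2Ng(\lambda_j/N)+o(N)}$ uniformly in $j$. So the quantity in (4.1) tends to $M(t)$, and it suffices to show that $M=-\gamma_H$. Note that $g(\Lambda)=0$, whence $M(t)\ge-\Lambda t$.

*Step 1: $M$ belongs to a profile.* Let $u_a$ be the supremum of the subharmonic functions satisfying (P1) and (P2) for this $M$. By (S.1), its upper regularization satisfies both conditions too, so $u_a$ is subharmonic. We verify (P3).

Fix $t>0$ and a maximizer $\xi_0$ in (S.5). Let $z=t+is$ satisfy $u_a(z)<M(t)$. Consider finite sums $y(z)=\sum b_\xi e^{-N\xi z}$, with $\xi\in[0,\Lambda]$, such that
$$\sum|b_\xi|e^{-Ng(\xi)}\le1,\qquad e^N\|y\|_{L^2(E_a)}\le1.$$
By Lemma 1, $N^{-1}\log|y|-o(1)$ satisfies (P1) and (P2). Thus $|y(z)|\le e^{Nu_a(z)+o(N)}$. The Hahn–Banach theorem provides $\varphi$, with $\|\varphi\|\le e^{Nu_a(z)+o(N)}$, whose transform satisfies
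$$|F(N\xi)-e^{-N\xi z}|\le e^{N(u_a(z)-g(\xi))+o(N)},\qquad0\le\xi\le\Lambda.$$
It follows that $\|F\|\le e^{NM(t)+o(N)}$.

On a real segment containing $\xi_0$, the displayed difference is at most $e^{-N(\xi_0t+c_1)}$. It is entire in $\xi$ and bounded by $e^{CN}$ on compact sets. By the two-constants theorem, the same bound holds on a complex disc around $\xi_0$, with a smaller $c_1$. For small $\zeta$ with $\zeta s\ge0$, (S.3) now gives
$$\liminf U_a^N(\xi_0+i\zeta)\ge-\xi_0t+|\zeta s|-M(t)\ge U_a(\xi_0)+|\zeta s|.$$
Choose such a point $t+is_a$ for each station that has one. Apply Lemma 4(b) and add:
$$|\zeta|\sum_a|s_a|\le\frac H{2\pi}\int_{\mathbb R}\log(1+\zeta^2/x^2)dx=H|\zeta|.$$
This is (P3). Hence $M\le-\gamma_H$.

*Step 2: regularization of a competing profile.* We must show that every profile lies below $M$. By Lemma 2, we may assume that its height is less than $H$ and that (P2) holds near $E_a$. For small $\eta>0$, replace each of its $k+1$ functions $v$ by
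$$\max\{v-\eta-\eta t,\ -2t/t_{\min},\ -1-\eta t/2\}+\eta(e^{-t}-1).$$
This lowers $v$ by at most $\eta(2+t)$. The first entry of the maximum is irrelevant outside $[t_1,t_2]=[\eta t_{\min}/2,2/\eta]$, so the new functions extend to $\mathbb C$. Convolve them in $s$ with a smooth probability density supported in $(-d,d)$. For small $d$, the resulting functions $\tilde M,\tilde u_a$ have these properties:

- $\tilde M$ is strictly decreasing, $\tilde M(0)=0$, and $\tilde M-\eta e^{-t}$ is convex;
- $\tilde u_a-\eta e^{-t}$ is subharmonic, $\tilde u_a\le\tilde M$, and $\tilde u_a\le-1$ near $E_a$;
- $\tilde u_a=\tilde M$ outside the rectangle $Z=[t_1,t_2]+i[-H,H]$, where $t_1<t_{\min}$ and $t_2>T$;
- for every $t$ there are $\tilde h_a>0$ with $\sum_a(\tilde h_a+d)<H$ and $\tilde u_a(t+is)=\tilde M(t)$ for $|s|\ge\tilde h_a$.

The function $\tilde u_a$ and all its $s$-derivatives are locally bounded, and in distributions
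$$\partial_t^2\tilde u_a\ge\eta e^{-t}-\partial_s^2\tilde u_a. \tag{S.6}$$
So $\tilde u_a$ is locally Lipschitz. Moreover $\partial_s^2\tilde u_a$ is continuous, being a locally uniform limit of second difference quotients.

Put
$$\tilde g(\xi)=\min_{-1\le t\le t_2+1}\{\tilde M(t)+\xi t\}\le0,\qquad A=\max_{\mathbb R}(U+\tilde g).$$
The maximum exists because (S.2) gives
$$U_a^N(\xi)+\tilde g(\xi)\le C-|\xi|. \tag{S.7}$$
It suffices to prove that $A\le0$. Indeed, in that case $\tilde g\le g$. For $0<t<t_2$ and a subgradient $-\xi<0$ of $\tilde M$ at $t$, we then have $\tilde M(t)=\tilde g(\xi)-\xi t\le M(t)$. When $\xi>\Lambda$, the last inequality uses $M(t)\ge-\Lambda t$. Suppose therefore that $A>0$.

*Step 3: a bound at complex frequencies.* Let $\Sigma=\{-1<t<t_2+1\}$, and let $\chi\in C_c^\infty(\Sigma)$ equal one near $E_a$. Define
$$\beta(\lambda)=\max\Big\{\max_{\operatorname{supp}\chi}\big(-\operatorname{Re}(\lambda z)-\tilde M\big),\ \max_{\operatorname{supp}\nabla\chi}\big(-\operatorname{Re}(\lambda z)-\tilde u_a\big)\Big\}.$$
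We claim that, uniformly in $\lambda\in\mathbb C$,
$$U_a^N(\lambda)\le A+\beta(\lambda)+o(1). \tag{S.8}$$

By Hörmander (1965, Theorem 2.2.1′), if $\Delta V\ge2$ on a planar domain, then $\bar\partial$ has a right inverse on $L^2(e^{-V})$ whose norm is bounded by an absolute constant. Taking $V=2N\tilde u_a+t^2$, we find $w$ on $\Sigma$ with
$$\bar\partial w=e^{-N\lambda z}\bar\partial\chi,\qquad\int_\Sigma|w|^2e^{-2N\tilde u_a}\le Ce^{2N\beta(\lambda)}.$$
Near $E_a$ the function $w$ is holomorphic and $\tilde u_a\le-1$. Hence $|w|\le Ce^{N(\beta(\lambda)-1)}$ on $E_a$.

The function $R=\chi e^{-N\lambda z}-w$ is holomorphic, and $\int_\Sigma|R|^2e^{-2N\tilde M}\le Ce^{2N\beta(\lambda)}$. By the Paley–Wiener theorem for a strip, $R(z)=\int_{\mathbb R}\hat R(x)e^{-xz}dx$, with
$$\int_\Sigma|R|^2e^{-2N\tilde M}=2\pi\int|\hat R|^2\varpi,\qquad\varpi(x)=\int_{-1}^{t_2+1}e^{-2xt-2N\tilde M(t)}dt.$$
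As $\tilde M$ is Lipschitz on this interval, $\varpi(N\xi)\ge c_1e^{-2N\tilde g(\xi)}/\{N(1+|\xi|)\}$.

Let $\|F\|\le1$. By (S.3), Lemma 4(a) and (S.7), $\int|F|^2/\varpi\le e^{2NA+o(N)}$. Since $e^{-N\lambda t}=R+w$ on $E_a$,
$$|F(N\lambda)|\le\Big|\int\hat RF\Big|+e^N\Big|\int_{E_a}w\varphi\Big|\le e^{N(A+\beta(\lambda))+o(N)}.$$
This proves (S.8).

*Step 4: the contact point is not a corner.* Let $\xi_0$ attain $A$, and let $S=\{a:U_a(\xi_0)=U(\xi_0)\}$. Let $t_0$ be the unique minimizer in the definition of $\tilde g(\xi_0)$, so that $\tilde g'(\xi_0)=t_0$.

If $t_0\notin[t_1,t_2]$, choose $\chi=1$ near $Z$, with support disjoint from the line $t=t_0$. Then $\beta(\xi_0)<-\tilde g(\xi_0)$, contradicting (S.8) for $a\in S$. So $t_0\in[t_1,t_2]$. It follows that $-\xi_0$ is a subgradient of $\tilde M$ at $t_0$, and $\xi_0>0$.

Since $U(\xi_0)\ge A>0$, Lemma 4(d) shows that $\rho_S=\sum_{a\in S}\rho_a$ equals $H/\pi$ near $\xi_0$. Everywhere $\rho_S\le H/\pi$, and $\rho_S$ has compact support. Thus, near $\xi_0$,
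$$\frac{d^2}{d\xi^2}\int\log|\xi-x|\rho_S(x)dx=\int_{\mathbb R}\frac{H/\pi-\rho_S(x)}{(\xi-x)^2}dx>0.$$
By Lemma 4(a), the average of the $U_a$ over $S$ is strictly convex near $\xi_0$. It lies below $A-\tilde g$ and touches it at $\xi_0$. Consequently
$$\tilde g(\xi)<\tilde g(\xi_0)+t_0(\xi-\xi_0)\qquad\text{for }\xi\ne\xi_0\text{ near }\xi_0.$$
Equality would hold if $-\xi$ were also a subgradient of $\tilde M$ at $t_0$. Therefore $\tilde M$ is differentiable at $t_0$.

*Step 5: contradiction.* Take $a\in S$ and the heights $\tilde h_a$ at $t_0$. We have $\partial_s^2\tilde u_a(t_0+is)=0$ for $|s|\ge\tilde h_a$. By (S.6) and continuity, there is $d'>0$ such that $\tilde u_a$ is uniformly convex in $t$ on
$$Y=\{|t-t_0|\le d',\ |s|\ge\tilde h_a\}.$$
There $\tilde u_a\le\tilde M$, with equality at $t_0$. By Step 4, its slope at $t_0$ is $-\xi_0$, and so on $Y$
$$\tilde u_a(t+is)\ge\tilde g(\xi_0)-\xi_0t+c_1(t-t_0)^2. \tag{S.9}$$
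The same lower bound holds for $\tilde M$ on all of $\Sigma$.

Choose $\chi=\chi^0(z)\{1-\chi^1(t)\chi^2(s)\}$ with smooth factors. Here $\chi^0\in C_c^\infty(\Sigma)$ equals one near $Z$. The factor $\chi^1$ equals one near $t_0$ and is supported in $|t-t_0|<d'$. The factor $\chi^2$ vanishes for $|s|\le\tilde h_a$ and equals one for $|s|\ge\tilde h_a+d$.

Then (S.9) holds on $\operatorname{supp}\nabla\chi$, and $|s|\le\tilde h_a+d$ on the part of $\operatorname{supp}\chi$ near $t=t_0$. For small complex $\zeta$ we obtain
$$A+\beta(\xi_0+\zeta)\le U_a(\xi_0)-t_0\operatorname{Re}\zeta+(\tilde h_a+d)|\operatorname{Im}\zeta|+O(|\zeta|^2).$$
Average (S.8) over $|\zeta|=r$, apply Lemma 4(c), and add over $S$:
$$\frac{2rH}{\pi}\le\frac{2r}\pi\sum_{a\in S}(\tilde h_a+d)+O(r^2).$$
This is false for small $r$. Hence $A\le0$, and $M=-\gamma_H$. □

## S3 Proof of the stability estimate

For $\mathcal J\subset\mathcal J_N$, let $G_{\mathcal J}$ be the Gram matrix of the vectors
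$$x_j=(v_{aj}e_{\lambda_j})_{a\le k}\in\bigoplus_aL^2(E_a),\qquad j\in\mathcal J.$$
For weights on $\mathcal J$, put $D(\theta)=\prod_aP_a(\theta)/\prod_j\theta_j$ and $\Theta=\operatorname{diag}(\theta)$.

**Lemma 5.** *For all weights in $(0,1]$,*
$$\det(\Theta^{-1}+G_{\mathcal J})\le e^{CN}D(\theta).$$
*For any deterministic sequence of sets $\mathcal J\subset\mathcal J_N$, with their optimal weights, almost surely for large $N$,*
$$\det(I+G_{\mathcal J})\ge e^{-CN^{3/2}}D(\theta).$$

*Proof.* The matrix $G_{\mathcal J}$ is a sum of $k$ positive semidefinite matrices, one per station. The first bound follows from $\det(I+X+Y)\le\det(I+X)\det(I+Y)$ for such matrices, together with $|v_{aj}|\le C$.

For the second bound we use the inequality of Gurvits (2008) in the following form. Suppose a polynomial $p$ in $n$ variables has nonnegative coefficients and is stable, meaning that it has no zero with all variables in the upper half-plane. Then its coefficient of $x_1\cdots x_n$ is at least $e^{-n}\inf_{x>0}p(x)/\prod x_j$. Homogeneity is not needed. In one variable the claim follows from $p(x)\le p(0)e^{xp'(0)/p(0)}$, the case $p(0)=0$ being trivial. One then iterates, since differentiating and setting a variable to zero gives a stable or null polynomial.

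The polynomial $p(x)=\prod_aP_a(x)\prod_j(1+x_j)$ is stable. The coefficient in question is the sum of $\prod_a\Gamma_a(J_a)$ over all disjoint $J_1,\dots,J_k\subset\mathcal J$. With $x_j'=\min(x_j,1)$, optimality in (3.1) gives
$$\frac{p(x)}{\prod x_j}\ge\frac{\prod_aP_a(x')}{\prod(x_j')^{1-1/N}}\ge D(\theta)\prod\theta_j^{1/N}\ge e^{-CN}D(\theta),$$
because $\theta_j\ge e^{-CN}$ by (3.2). There are at most $(k+1)^{CN}$ disjoint families. So one of them, which is deterministic, satisfies $\prod_a\Gamma_a(J_a)\ge e^{-CN}D(\theta)$.

With $J=\bigcup J_a$, we have $\det(I+G_{\mathcal J})\ge\|\bigwedge_{j\in J}x_j\|^2$. This exterior product is affine in each variable $v_{aj}$ with $j\in J_a$. The coefficient of the product of all these variables is a vector of norm $\prod_a\Gamma_a(J_a)^{1/2}$. Project onto its direction to obtain a scalar polynomial.

By Lemma 3, $v$ has the law of $v'+e^{-C\sqrt N}\xi$, where $\xi$ is a standard Gaussian array independent of $v'$. Condition on everything except the $\xi_{aj}$ with $j\in J_a$. For a standard Gaussian variable, $\Pr(|b\xi+b'|<\eta|b|)\le\eta$. By induction, a multiaffine polynomial in $n$ such variables is at least $\eta^n$ times its top coefficient in modulus, except with probability $n\eta$. Take $\eta=N^{-3}$ and apply the Borel–Cantelli lemma. □

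**Proof of (4.2).** *Upper bound.* Let $G=G_{\mathcal J_N}$. By Lemma 3 and the Borel–Cantelli lemma, almost surely $|v_{aj}|\ge e^{-o(N)}$ uniformly on $\mathcal J_N$. We show that
$$b^\top(I+G)b\le1\quad\Longrightarrow\quad b_j^2\le e^{o(N)}\theta_j\ \text{ for all }j\in\mathcal J_N. \tag{S.10}$$

We have $I+G\preceq\Theta^{-1}+G$, and by Lemma 5 their determinants differ by a factor at most $e^{CN^{3/2}}$. Hence there is a subspace $W$, of codimension $r\le CN^{3/4}$, on which
$$b^\top\Theta^{-1}b\le e^{N^{3/4}}b^\top(I+G)b.$$

Let $b$ be as in (S.10). For a polynomial $q$, write $qb=(q(\lambda_j)b_j)_j$. The records of $qb$ are obtained by applying $q(-d/dt)$ to those of $b$. If $q$ has degree at most $r$ and coefficients at most $e^{o(N)}$, Lemma 1 gives $(qb)^\top(I+G)(qb)\le e^{o(N)}$.

By counting dimensions, there is such a $q$, with largest coefficient one in modulus, for which $qb\in W$. Lagrange interpolation and Assumption 1 show that $|q(\lambda_j)|\ge N^{-Cr}$ for all but at most $r$ indices. So (S.10) holds outside these exceptional indices.

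For an exceptional $j$, let $q_j$ be the Lagrange polynomial equal to one at $\lambda_j$ and zero at the other exceptional eigenvalues. Then $b'=q_jb$ satisfies $b_j'=b_j$, and $(b_i')^2\le e^{o(N)}\theta_i$ for $i\ne j$. Also $\|\sum_iv_{ai}b_i'e_{\lambda_i}\|_{L^2(E_a)}\le e^{o(N)}$. Isolate the term $i=j$ and use the norm defined by $S_a^{-1}$:
$$|v_{aj}b_j|\,\Phi_a(\lambda_j)^{1/2}\le e^{o(N)}\Big(1+\sum_ip_{ai}^{1/2}\Big)\le e^{o(N)}.$$
This holds for every $a$, and $|b_j|\le1$. By (3.2), (S.10) follows.

The modes outside $\mathcal J_N$ contribute at most $Ce^{-2N}$ to the records. They contribute at most $e^{-\Lambda Nt}\le e^{-N\gamma_H(t)}$ to the field at time $t$. So (S.10) and (4.1) give $\mu_N(t)\le e^{-N\gamma_H(t)+o(N)}$.

*Lower bound.* Fix an integer $\ell\ge2$, and let $\mathcal J$ consist of the indices in $\mathcal J_N$ that are not divisible by $\ell$. Section S2 applies to this thinned sequence, with $H'=(1-1/\ell)H$. Use its optimal weights and pass to a subsequence as in Lemma 4. Choose $\xi_0\in[0,\Lambda]$ with $g(\xi_0)-\xi_0t=-\gamma_{H'}(t)$.

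Let $J'$ be the set of removed indices with $|\lambda_j/N-\xi_0|\le\eta$, so that $|J'|\ge c_1N$. For $j\in J'$ set $\theta_j=\min\{1,1/\sum_a\Phi_a(\lambda_j)\}$. Adjoining one such index multiplies each $P_a$ by at most two. Both parts of Lemma 5 therefore give
$$\frac{\det(I+G_{\mathcal J})}{\det(I+G_{\mathcal J\cup J'})}\ge e^{-CN^{3/2}}\prod_{j\in J'}\theta_j.$$
The left side is the principal minor of $Q=(I+G_{\mathcal J\cup J'})^{-1}$ indexed by $J'$. By Hadamard's inequality, some $j\in J'$ has
$$Q_{jj}\ge\theta_je^{-o(N)}=e^{2Ng(\lambda_j/N)-o(N)}.$$
Since $Q_{jj}=\max\{b_j^2:b^\top(I+G_{\mathcal J\cup J'})b\le1\}$, we have $\mu_N(t)\ge Q_{jj}^{1/2}e^{-\lambda_jt}$. Letting $\eta\to0$ gives $\liminf N^{-1}\log\mu_N(t)\ge-\gamma_{H'}(t)$. Finally let $\ell\to\infty$ and use Lemma 2. Only countably many null sets were discarded, and none depends on $t$. □

## S4 Proof of Theorem 3

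By (P3) and (S.1), every profile satisfies $M(t)=u_1(t+2iH)\le-\omega_1(t+2iH)$. So $\gamma_H(t)>0$.

*(a)* For subharmonic $v$, the function $v^\sharp(t+is)=\max_{|s'|\le|s|}v(t+is')$ is subharmonic. Indeed, it is upper semicontinuous, and at each point it is touched locally from below by $v$, by its reflection, or by a vertical translate.

Hence $u_a=(-\omega)^\sharp$ and $M(t)=-\min_s\omega(t+is)$ form a profile, and $\gamma_H(t)\le\omega(t+ih)<1$. Applied to $E=\bigcup_aE_a$, this construction shows that $\gamma_H(t)<1$ for every pattern.

Conversely, by Lemma 2 it suffices to consider profiles of height less than $H$. Then $v=\max_au_a$ equals $M$ near the lines $s=\pm h$. Its restriction to $|s|\le h$ thus extends to a periodic subharmonic function, which is at most $-\omega$. This gives $M(t)\le-\omega(t+ih)$.

*(b)* Taking maxima with $-1$, we may assume $M\ge-1$. Note that $M$ is nonincreasing. Suppose the stations in a nonempty set $S$ are active throughout $[\tau,\tau']$, and let $h>H/|S|$. As in (a), $1+\max_{a\in S}u_a$ extends periodically from $|s|\le h$.

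In the variable $x=e^{-\pi(z-\tau)/h}$ it is subharmonic on the unit disc and bounded by $1+M(\tau)$. It is nonpositive on $[r,1)$, where $r=e^{-\pi(\tau'-\tau)/h}$. A Möbius map followed by a square root shows that, in this slit disc, the harmonic measure of the circle at $-r$ is
$$\frac4\pi\arctan\sqrt{\frac{2r}{1+r^2}}\le2\sqrt r.$$
Letting $h\downarrow H/|S|$, we get
$$1+M(\tau')\le2e^{-\pi|S|(\tau'-\tau)/(2H)}\{1+M(\tau)\}.$$
Multiply these bounds over the at most $p$ subintervals of $[0,t]$ on which the set of active stations is constant and nonempty.

*(c)* In view of (b), it remains to construct profiles. Fix a small $\eta>0$. Choose smooth, compactly supported $\vartheta_a$ with values in $[0,1]$, equal to one on $E_a$. If their supports are close enough to the $E_a$, there is a smooth, positive, eventually constant function $\nu$ with
$$\nu(\tau)\ge\#\{a:\vartheta_a(\tau)>0\},\qquad\int_0^t\nu\le\mathcal T(t)+\eta.$$
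Let $b(x)=\eta'+(1-\eta')\sin(|x|-\eta)$ for $|x|\le\pi/2+\eta$, and $b(x)=1$ otherwise. Take $\eta'>0$ so small that $b(0)\le0$. This function is $C^{1,1}$ apart from a convex corner at zero, and $b+b''\ge\eta'$. Define
$$\kappa=\frac{(\pi/2+\eta)\nu}H,\qquad1+M(\tau)=\exp\Big(-\int_0^\tau\kappa\Big),\qquad1+u_a=(1+M)\{1-\vartheta_a+\vartheta_ab(\kappa s)\}.$$
Off the real axis, uniformly as $H\to0$,
$$\Delta u_a=(1+M)\kappa^2\{1-\vartheta_a+\vartheta_a(b+b'')+O(H)\}.$$
For small $H$, therefore, $u_a$ is subharmonic and $M$ is convex. Conditions (P1) and (P2) are clear. Also $h_a\le H/\nu$, with $h_a=0$ where $\vartheta_a=0$, so (P3) holds. Thus
$$1-\gamma_H(t)\ge\exp\{-(\pi/2+\eta)(\mathcal T(t)+\eta)/H\}.$$
Let $H\to0$ and then $\eta\to0$. □

## S5 Proof of Theorem 1

Put $N=\lfloor\log(1/\alpha)\rfloor$.

*Upper bound.* Give the pairs $(f_0,f_1)$ the Hilbert norm $\|f\|_*^2=\alpha^2\|f_0\|^2+\|f_1\|^2$. Let $X$ be the sampling operator divided by $\sqrt m$, and let $\mathbf e=\hat f-f$. The formula for a ridge estimator gives
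$$\mathbb E\big(\|X\mathbf e\|^2+\|\mathbf e\|_*^2\big)\le\|f\|_*^2+\frac{\sigma^2}m\operatorname{tr}\{XX^*(I+XX^*)^{-1}\}.$$
The modes of $f_0$ in $\mathcal J_N$ contribute to $XX^*$ a matrix of rank at most $CN$. The other modes and $f_1$ contribute a matrix of bounded trace. So the displayed trace is at most $CN$. Since $\|f\|_*^2\le2\alpha^2$, the variable $B^2=\alpha^{-2}(\|X\mathbf e\|^2+\|\mathbf e\|_*^2)$ satisfies $\mathbb EB^2\le CN$.

The forced part of $\mathbf e$ has norm at most $\sqrt T\alpha B$ at all times. Its free part has initial norm at most $B$, and sampled records of root mean square at most $C\alpha B$. These records have Lipschitz constant $CB$ on $E_a$, so their $L^2(E_a)$ norms are also at most $C\alpha B$. Therefore $\|\mathbf e(t)\|\le CB\{\mu_N(t)+\alpha\}$, and (4.2) gives the upper bound.

*Lower bound.* Take a free solution $f^\circ$ admissible in the definition of $\mu_N$, with $\|f^\circ(t)\|\ge\mu_N(t)/2$. By Lemma 1, its records and their derivatives are at most $CN^4\alpha$ on $E_a$. Extend each record from $E_a$, piecewise linearly, to a function $\tilde y_a$ on $[0,T]$ with $\tilde y_a(0)=0$ and bounds of the same order.

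By Lemma 3, the matrix $(v_{aj})_{a,j\le k}$ is almost surely invertible. So there are $\varphi_a$ in the span of $\phi_1,\dots,\phi_k$ with $\langle\varphi_a,w_b\rangle=1_{\{a=b\}}$. For a small constant $c_1$, the field
$$f=c_1N^{-4}\Big(f^\circ-\frac\delta\alpha\sum_a\tilde y_a\varphi_a\Big)$$
belongs to $\mathcal F_\delta$, and its records on $E_a$ are bounded by $\alpha-\delta\le m^{-1/2}$.

The laws of the data under $f$ and $-f$ thus have bounded Kullback–Leibler divergence. Le Cam's two-point inequality gives $\mathcal R_{m,\delta}(t)\ge c_1\|f(t)\|^2$. Since $\gamma_H(t)<1$, the correction term is negligible, and $\|f(t)\|\ge\alpha^{\gamma_H(t)+o(1)}$ by (4.2). □

## S6 Proof of Proposition 1

Fix $j$ and put $y=(\phi_j+i\phi_{j+1})^2$. Then $\|y\|_{L^1}=2$, while elliptic regularity gives $\|y\|_{H^1}\le Cj^{3/2}$, uniformly in the perturbation. So a fixed amount of the $L^2$ norm of $y$ is carried by the first $n=Cj^3$ functions $\psi_q$. Since $\|\psi_q\|_{L^2}\ge c_1/q$, some $q\le n$ satisfies $|\int y\psi_q|\ge c_1j^{-C}$. This number is the difference between the two eigenvalues of the form $\int\psi_q\phi^2$ on the plane spanned by $\phi_j$ and $\phi_{j+1}$.

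The sum $s=\lambda_1+\dots+\lambda_j$ is the minimum trace of $L$ over $j$-dimensional subspaces. It is therefore concave in each $\xi_q$, with Lipschitz constant at most $\eta j$. For $0<\tau<1$, the second differences
$$D_q=2s(\xi_q)-s(\xi_q+\tau)-s(\xi_q-\tau)$$
are nonnegative. Integration in $\xi_q$ shows that their means are at most $Cj\tau^2$.

For the index $q$ found above, bound $s(\xi_q\pm\tau)$ using the span of $\phi_1,\dots,\phi_{j-1}$ and the appropriate eigenvector of the form. This gives
$$\sum_{q\le n}D_q\ge c_1\tau j^{-C}-2(\lambda_{j+1}-\lambda_j).$$
By Markov's inequality, $\Pr(\lambda_{j+1}-\lambda_j\le c_1\tau j^{-C}/4)\le C'j^{C'}\tau$. Hence every gap is almost surely positive. Taking $\tau=j^{-C'-2}$ and applying the Borel–Cantelli lemma completes the proof. □
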